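\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HSig}{\hat{\Sigma}}
\newcommand{\Hu}{\hat{\mu}}
\newcommand{\BH}{\bar{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotprod}[1]{\langle #1\rangle}
\newcommand{\MiNES}{\texttt{MiNES}}

\begin{document}
\title{Mirror Natural Evolution Strategies at Nonsmooth Minima}
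\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mirror natural evolution strategy (\MiNES) of Ye and Zhang fits a search distribution
$N(\mu,\alpha^2\Sigma)$ to an objective $f$, keeping the eigenvalues of $\Sigma$ above a floor $1/\zeta$.
For smooth $f$, the optimal $\Sigma$ approximates the inverse Hessian when $\alpha$ is small.
We ask what it approximates when $f$ is convex and has a kink at its minimizer, as in minimax, lasso and
nuclear norm problems. The natural candidate is the inverse $H^\dagger$ of the Hessian along the active manifold.
We show that the answer depends on the floor and on the curvature of this manifold.
If the manifold is curved, the distance to $H^\dagger$ has exact order $\zeta^{-1}+\min\{1,\alpha\sqrt{\zeta}\}$.
Thus the covariance converges to $H^\dagger$ if and only if $1\ll\zeta\ll\alpha^{-2}$.
Without a floor it converges to a smaller matrix, which we identify.
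Convexity limits this bias in every dimension. The variances are too small by an average factor of at most
$2+4\log(1+\beta)$, where $\beta$ is the asymmetry of the subdifferential, and the logarithm is necessary.
We also show that the unmodified \MiNES\ iteration converges to the optimal covariance on strongly convex
composite objectives.
\end{abstract}

\section{Introduction}

Evolution strategies minimize a function by evaluating it at samples from a Gaussian distribution and adapting
the mean and covariance of that distribution. \texttt{CMA-ES} \citep{hansen2001} and \texttt{NES}
\citep{wierstra2014} are the standard examples. Their success on ill-conditioned problems is usually explained
by saying that the covariance learns the inverse Hessian.
\citet{ye2019} made this precise for their algorithm \MiNES. It minimizes a Gaussian smoothing of $f$ at radius
$\alpha$ plus a log-determinant regularizer, over covariance matrices with spectrum in $[\zeta^{-1},\tau^{-1}]$.
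If $f$ is smooth and strongly convex with a Lipschitz Hessian, the optimal covariance is within $O(\alpha)$ of
the inverse Hessian, clipped to this interval.

Derivative-free methods, however, are often chosen because the objective is not smooth. A maximum of smooth
functions, or a loss with an $\ell_1$ or nuclear norm penalty, typically has no Hessian at its minimizer.
It is smooth along an \emph{active manifold} and grows linearly away from it. The Hessian $H$ along this manifold
still exists. Its inverse $H^\dagger$, extended by zero in the normal directions, is the natural replacement for
the inverse Hessian.

This paper asks whether \MiNES\ learns $H^\dagger$. The answer depends on the floor $\zeta^{-1}$, which
\citet{ye2019} introduced only to simplify their analysis. With a fixed floor, their $O(\alpha)$ bound remains
true at a kink. If the floor is removed, the covariance converges to the wrong matrix whenever the manifold is
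curved at the minimizer. We determine the order of the error for every floor between these extremes.

\paragraph{More Related Literature.}
The relation between covariance and Hessian has been proved on quadratic functions for other strategies
\citep{shir2020,glasmachers2022}. The objective of \MiNES\ is also that of Gaussian variational inference for
the density proportional to $e^{-f/\alpha^2}$. In that literature, \citet{katsevich2024} show that the variational
covariance accurately approximates the true one, \citet{leminh2025} study the annealing limit, and
\citet{kim2026} and \citet{lai2026} give convergence rates for algorithms. All of these works require $f$ to have
at least two derivatives. The closest work that allows nonsmooth $f$ is the preprint \citet{es2026}. It bounds
the suboptimality of the optimal mean and, under a growth condition, the size of the optimal covariance. It does
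not determine the shape of the covariance. We know of no earlier result that does so at a nonsmooth minimum.

Active manifolds and their Hessians come from nonsmooth optimization
\citep{lemarechal2000,lewis2002}. Our assumption is a nondegenerate case of the decomposable functions of
\citet{shapiro2003}. The matrix $H^\dagger$ governs the sensitivity of the minimizer and the asymptotic covariance
of stochastic approximation \citep{davis2024}. \citet{lewis2013} observed numerically that the \texttt{BFGS}
matrices separate the tangent and normal spaces of the active manifold. Our results prove such a separation for
\MiNES. The bias that we find has the same geometric cause as the effect of \citet{maratos1978}: a straight step
of length $\alpha$ leaves a curved manifold by about $\alpha^2$.

\paragraph{Contribution.}
Our results are the following.
\begin{enumerate}
\item We extend the covariance theorem of \citet{ye2019} to nonsmooth minima. The error is
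$O(\min\{1,\alpha\sqrt\zeta\})$, and this order is attained for every curved active manifold. On such a manifold,
the best floor approximates $H^\dagger$ with error of exact order $\alpha^{2/3}$.
\item We identify the limit without a floor and the directions in which it is biased. As a consequence, Gaussian
variational inference with full covariance can underestimate variances by a fixed factor, even for log-concave
targets that are asymptotically normal.
\item We bound the average bias by a logarithm of the asymmetry of the subdifferential. The bound does not involve
the dimension, the condition number or the curvature, and it is sharp up to a constant factor. For polyhedral
subdifferentials we obtain a logarithmic bound in every direction.
\end{enumerate}

\noindent\textbf{Organization.}
Section~\ref{sec:background} recalls \MiNES\ and states our assumption. Section~\ref{sec:rof} describes the optimal
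covariance, and Section~\ref{sec:bias} bounds its bias. Section~\ref{sec:conv} connects these results to the
iterates, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Background and Preliminaries}\label{sec:background}

Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector and the Frobenius norm of a matrix.

\subsection{Mirror Natural Evolution Strategies}

For $f:\RR^d\to\RR$ and $\alpha>0$, let
\[
J(\mu,\Sigma)=\EE f(\mu+\alpha\Sigma^{1/2}u),\qquad
Q_\alpha(\mu,\Sigma)=J(\mu,\Sigma)-\frac{\alpha^2}{2}\log\det\Sigma,\qquad u\sim N(0,I).
\]
\MiNES\ is designed to solve
\begin{equation}\label{eq:prob}
\min_{\mu\in\RR^d,\ \Sigma\in\cS}Q_\alpha(\mu,\Sigma),\qquad
\cS=\{\Sigma:\ \zeta^{-1}I\preceq\Sigma\preceq\tau^{-1}I\}.
\end{equation}
We call $\zeta^{-1}$ the \emph{floor} and allow $\zeta=\infty$. The projection $\Pi_\cS$ clips eigenvalues to
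$[\zeta^{-1},\tau^{-1}]$. The projection onto $\cS'=\{P:\tau I\preceq P\preceq\zeta I\}$ clips them to $[\tau,\zeta]$.
With $P_t=\Sigma_t^{-1}$, a sample $v_t\sim N(0,\Sigma_t)$ and $f_t^\pm=f(\mu_t\pm\alpha v_t)$, one iteration is
\begin{equation}\label{eq:mines}
\begin{aligned}
\mu_{t+1}&=\mu_t-\eta_t\,\frac{f_t^+-f_t^-}{2\alpha}\,v_t,\\
P_{t+1}&=\Pi_{\cS'}\Big((1-\eta_t)P_t+\eta_t\,\frac{f_t^++f_t^--2f(\mu_t)}{2\alpha^2}\,
(P_tv_tv_t^\top P_t-P_t)\Big).
\end{aligned}
\end{equation}

The distributional Hessian $D^2f$ of a convex function is a positive semidefinite matrix-valued measure. For a
nondegenerate Gaussian vector $z$, we write $\EE D^2f(z)$ for the integral of the density of $z$ against this
measure. In particular, for $z\sim N(\mu,\alpha^2\Sigma)$,
\[
\BH:=\nabla_\mu^2J(\mu,\Sigma)=\EE D^2f(z).
\]
The next lemma is a constrained form of the usual Gaussian fixed-point equations \citep{opper2009}.

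\begin{lemma}\label{lem:kkt}
Let $f$ be convex and of polynomial growth, with $f(z)\to\infty$ as $\norm z\to\infty$, and let
$0\le\tau<\zeta\le\infty$. Then $\BH\succ0$ everywhere. Problem~\eqref{eq:prob} has a unique minimizer
$(\Hu,\HSig)$, which is the only solution of
\[
\nabla_\mu J=0,\qquad \Sigma=\Pi_\cS(\BH^{-1}).
\]
\end{lemma}

\subsection{Notions}

\begin{assumption}\label{ass:main}
The function $f:\RR^d\to\RR$ is convex and has polynomial growth. Near its minimizer $\mu_*$,
\[
f(z)=g(z)+h(\psi(z)),\qquad h(y)=\max_{s\in K}\dotprod{s,y},
\]
where $K\subset\RR^k$ is compact and convex with $0$ in its interior, and $1\le k<d$. The maps $g$ and $\psi$ are
$C^3$, with $\nabla g(\mu_*)=0$, $\psi(\mu_*)=0$ and $D\psi(\mu_*)$ surjective. The restriction $H$ of
$\nabla^2g(\mu_*)$ to $\ker D\psi(\mu_*)$ is positive definite.
\end{assumption}

\paragraph{Active Manifold.}
The active manifold is $\cM=\{\psi=0\}$. It has dimension $n=d-k$, and $H$ is the Hessian of $f|_\cM$ at $\mu_*$.
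We take $\mu_*=0$ and $f(0)=0$, and use orthonormal coordinates $z=(x,y)\in\RR^n\times\RR^k$ with $x$ tangent to $\cM$.
After a linear change of $\psi$ and $K$, we have $D\psi(0)=(0\ \ I)$. Then $\partial f(0)=\{0\}\times K$. We write
\[
H^\dagger=\diag(H^{-1},0).
\]
The algorithm knows none of this structure.

\paragraph{Curvature.}
Define
\[
B_j=\nabla^2_{xx}\psi_j(0),\qquad q(x)=\big(\tfrac12x^\top B_jx\big)_{j\le k},\qquad
B_s=\sum_js_jB_j\quad(s\in\RR^k).
\]
Near the origin, $\cM$ is the graph $y=-q(x)+O(\norm x^3)$, so the $B_j$ represent its second fundamental form.
We call $\cM$ \emph{flat} if all $B_j$ vanish, and \emph{curved} otherwise.

\paragraph{Asymmetry.}
Let $\beta\ge1$ be the smallest number with $-K\subseteq\beta K$. It equals $1$ when the subdifferential is
symmetric, and it is large when $0$ is close to its relative boundary.

\paragraph{Examples.}
Let $f=\max_{0\le i\le k}f_i$ with $f_i$ strongly convex, $C^3$ and of polynomial growth. Suppose that all pieces are
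active at $\mu_*$, with affinely independent gradients and positive multipliers $p_i$. Then
Assumption~\ref{ass:main} holds with $g=\sum_ip_if_i$ and $\psi_i=f_i-f_0$. Here $K$ is a simplex,
$1+\beta=1/\min_ip_i$, and $\cM$ is curved in general.

The assumption also holds for such a smooth function plus an $\ell_1$ or nuclear norm, if $\mu_*$ is a nonzero point of
nonsmoothness and $0$ is in the relative interior of $\partial f(\mu_*)$. For the $\ell_1$ norm, $\psi$ lists the
coordinates that vanish at $\mu_*$, and $\cM$ is flat. For the nuclear norm, smoothly varying orthogonal frames split off
the large singular values, and $\psi$ is the remaining block. Then $\cM$ is a manifold of matrices of fixed rank, which is curved.

\section{Regularized Objective Function at a Nonsmooth Minimum}\label{sec:rof}

In this section and the next, Assumption~\ref{ass:main} holds and $\tau$ is fixed with $0<\tau<\lambda_{\min}(H)$.
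Unspecified constants depend on $f$ and $\tau$, but not on $\alpha$ or $\zeta$.

\paragraph{Intuition Behind the Two Scales.}
The search distribution has width about $\alpha$ along $\cM$. In the normal directions, the slope of $f$ balances the
regularizer at width $\alpha^2$, while the floor forces width at least $\alpha/\sqrt\zeta$. A Gaussian cannot bend, so its
samples miss a curved manifold by about $\alpha^2$. We therefore define the normal width $\delta$, and the ratio $\rho$ of
this miss to the width:
\begin{equation}\label{eq:scales}
\delta=\max\{\alpha^2,\alpha/\sqrt\zeta\},\qquad \rho=\alpha^2/\delta=\min\{1,\alpha\sqrt\zeta\}.
\end{equation}
The ratio $\rho$ measures how much of the curvature the samples can feel.

\subsection{Covariance with a Floor}

\begin{theorem}\label{thm:floor}
There are positive constants $c,C,\alpha_0,\zeta_0$ such that the following holds for all $\alpha\le\alpha_0$ and
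$\zeta\in(\tau,\infty]$.
\begin{enumerate}[(i)]
\item $\norm{\HSig-\Pi_\cS(H^\dagger)}\le C\rho$. If $\cM$ is flat, the bound improves to $C\alpha$.
\item If $\cM$ is curved and $\zeta\ge\zeta_0$, then
$\norm{\HSig-\Pi_\cS(H^\dagger)}\ge\norm{\HSig_{xx}-H^{-1}}\ge c\rho$.
\item If $\zeta\to\infty$ and $\alpha^2\zeta\to0$, then
\[
(\HSig_{xx})^{-1}=H+\alpha\sqrt\zeta\,\sum_{i,j=1}^kW_{ij}\,B_iH^{-1}B_j+o(\alpha\sqrt\zeta).
\]
Here $W=\EE D^2h(m+w)\succ0$, where $w\sim N(0,I_k)$ and $m$ minimizes $\EE h(m+w)$.
\end{enumerate}
\end{theorem}

For a fixed finite $\zeta$, part (i) gives the same order $O(\alpha)$ as Theorem~4 of \citet{ye2019}, although $f$ is not
even differentiable at its minimizer.

\begin{corollary}\label{cor:rate}
For sufficiently small $\alpha$, the following holds.
\begin{enumerate}[(i)]
\item If $\cM$ is curved, then, uniformly in $\zeta\in(\tau,\infty]$,
\[
\norm{\HSig-H^\dagger}\asymp\zeta^{-1}+\min\{1,\alpha\sqrt\zeta\}.
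\]
Hence $\HSig\to H^\dagger$ if and only if $\zeta\to\infty$ and $\alpha^2\zeta\to0$. The smallest error has order
$\alpha^{2/3}$, and it is attained for $\zeta\asymp\alpha^{-2/3}$.
\item If $\zeta\in(\lambda_{\max}(H),\infty)$ is fixed, then exactly $k$ eigenvalues of $\HSig$ equal $\zeta^{-1}$.
Replacing them by zero gives $H^\dagger+O(\alpha)$. Here the constants may depend on $\zeta$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (i) concerns the matrix from which \MiNES\ samples. Part (ii) says that the dimension of the active manifold, its
tangent space and its Hessian can all be read from that matrix.
\end{remark}

\subsection{Covariance without a Floor}

When the floor is inactive, the limit is described by the model function
\begin{equation}\label{eq:model}
f_0(x,y)=\tfrac12x^\top Hx+h(y+q(x))=\lim_{\alpha\to0}\alpha^{-2}f(\alpha x,\alpha^2y).
\end{equation}
It is convex, as a limit of convex functions, and it tends to infinity. By Lemma~\ref{lem:kkt}, exactly one Gaussian law minimizes
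\begin{equation}\label{eq:modelprob}
\EE f_0(X,Y)-\tfrac12\log\det\Cov(X,Y).
\end{equation}
Since $f_0$ is even in $x$, this law has independent components $X\sim N(0,\Sigma_\infty)$ and $Y\sim N(m_\infty,\Gamma)$.

\begin{theorem}\label{thm:nofloor}
There is a constant $C_1$ such that, if $\alpha\to0$ with $C_1\alpha^{-2}\le\zeta\le\infty$, then
$\HSig\to\diag(\Sigma_\infty,0)$ and $\alpha^{-2}\HSig_{yy}\to\Gamma$. Moreover $\Sigma_\infty^{-1}=H+\Lambda_\infty$, where
\begin{equation}\label{eq:bias}
\Lambda_\infty=\EE\big[Dq(X)^\top W(X)Dq(X)\big],\qquad W(x)=\EE D^2h(Y+q(x))\succ0.
\end{equation}
Thus $\Lambda_\infty\succeq0$ and $\ker\Lambda_\infty=\bigcap_j\ker B_j$. In particular $\Sigma_\infty\preceq H^{-1}$, with
equality if and only if $\cM$ is flat.

In contrast, let $z$ have density $\pi_\alpha\propto e^{-f/\alpha^2}$. Then $z/\alpha\to N(0,H^\dagger)$ in distribution
and $\Cov(z/\alpha)\to H^\dagger$, whether or not $\cM$ is flat.
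\end{theorem}

\begin{remark}
Up to an additive constant, $Q_\alpha/\alpha^2$ equals $\mathrm{KL}(N(\mu,\alpha^2\Sigma)\,\|\,\pi_\alpha)$. So on a curved
manifold, the best Gaussian approximation of $\pi_\alpha$ has asymptotically wrong variances. This does not happen in the
smooth setting of \citet{katsevich2024}. Corollary~\ref{cor:rate} shows that a suitable floor removes the error.
\end{remark}

\section{Size of the Curvature Bias}\label{sec:bias}

Formula~\eqref{eq:bias} suggests that the bias could grow with the curvature and with the number of normal directions.
The next theorem shows that convexity prevents this on average. The eigenvalues of $H^{-1}\Sigma_\infty^{-1}$ are the
factors by which the variances are too small, and each of them is at least $1$.

\begin{theorem}\label{thm:size}
The limit $\Sigma_\infty$ satisfies
\begin{align}
\frac1n\tr(H^{-1}\Sigma_\infty^{-1})&\le\min\{1+\beta,\ 2+4\log(1+\beta)\},\label{eq:avg}\\
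\Sigma_\infty^{-1}&\preceq\big(1+\beta\sqrt{2\min\{n,k\}}\big)H.\label{eq:worst}
\end{align}
If $K$ is a polytope whose edges have $N$ distinct directions, then also
\begin{equation}\label{eq:poly}
\Sigma_\infty^{-1}\preceq\big(5+4\log(N\beta d)\big)H.
\end{equation}
\end{theorem}

For a finite minimax problem, $N=k(k+1)/2$. Then \eqref{eq:poly} says that, even without a floor, the covariance is within a
factor $O(\log(d/\min_ip_i))$ of $H^{-1}$ in every tangent direction. The logarithm of $\beta$ cannot be removed from
\eqref{eq:avg} or \eqref{eq:poly}.

\begin{proposition}\label{prop:sharp}
For $n\ge1$ and $\beta\ge1$, the function
\[
f(x,y)=\sum_{i=1}^n\max\Big\{y_i,\ \frac{1+\beta}2x_i^2-\beta y_i\Big\}
\]
satisfies Assumption~\ref{ass:main} with $H=I$ and asymmetry $\beta$. It has $\Sigma_\infty^{-1}\succeq\frac13R^2I$, where
$\PP(N(0,1)>R)=1/(1+\beta)$. As $\beta\to\infty$, we have $\frac13R^2\sim\frac23\log\beta$.
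\end{proposition}

\begin{remark}
The simplest case is $f(x,y)=\max\{y,x^2-y\}$, with $H=1$. For $1\ll\zeta\ll\alpha^{-2}$, Theorem~\ref{thm:floor} gives
$\HSig_{xx}=1-(\sqrt{2/\pi}+o(1))\,\alpha\sqrt\zeta$. Without a floor, Theorems~\ref{thm:nofloor} and~\ref{thm:size} show that
$\HSig_{xx}$ converges to a number in $[1/2,1)$.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

So far we have studied the solution of \eqref{eq:prob}. \citet{ye2019} prove that the iteration reaches this solution when $f$
is quadratic. A stochastic approximation argument shows that it also does so for nonsmooth composite objectives, such as
the $\ell_1$ and nuclear norm examples.

\begin{theorem}\label{thm:conv}
Let $f=f_1+f_2$, where $f_1$ is strongly convex with a Lipschitz gradient, and $f_2$ is convex and Lipschitz. Fix $\alpha>0$
and $0<\tau<\zeta<\infty$. Let the step sizes be positive, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then, from
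any starting point in $\RR^d\times\cS$, the iterates \eqref{eq:mines} satisfy $(\mu_t,\Sigma_t)\to(\Hu,\HSig)$ almost surely.
\end{theorem}

\begin{remark}
If such an objective also satisfies Assumption~\ref{ass:main}, then Sections~\ref{sec:rof} and~\ref{sec:bias} describe
$\lim_t\Sigma_t$. This includes the biased regime, because Theorem~\ref{thm:nofloor} allows finite $\zeta$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

At a nonsmooth minimum, \MiNES\ learns the inverse Hessian along the active manifold if its search distribution is thick
enough not to feel the curvature of the manifold. The spectral floor provides this thickness exactly when
$\zeta\ll\alpha^{-2}$. Without the floor the covariance is biased, by a factor that is logarithmic on average. We do not know
whether a logarithmic bound holds in every direction for non-polyhedral subdifferentials. We also give no rate in
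Theorem~\ref{thm:conv}.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.39859(2027)]{es2026} A stochastic optimization perspective on evolution strategies. Preprint arXiv:2612.39859, 2027.
\bibitem[Challis and Barber(2013)]{challis2013} E.~Challis and D.~Barber. Gaussian Kullback--Leibler approximate inference. \emph{J. Mach. Learn. Res.}, 14, 2013.
\bibitem[Davis et~al.(2024)]{davis2024} D.~Davis, D.~Drusvyatskiy and L.~Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.}, 52, 2024.
\bibitem[Gafni and Bertsekas(1984)]{gafni1984} E.~Gafni and D.~Bertsekas. Two-metric projection methods for constrained optimization. \emph{SIAM J. Control Optim.}, 22, 1984.
\bibitem[Glasmachers and Krause(2022)]{glasmachers2022} T.~Glasmachers and O.~Krause. Convergence analysis of the Hessian estimation evolution strategy. \emph{Evol. Comput.}, 30, 2022.
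\bibitem[Hansen and Ostermeier(2001)]{hansen2001} N.~Hansen and A.~Ostermeier. Completely derandomized self-adaptation in evolution strategies. \emph{Evol. Comput.}, 9, 2001.
\bibitem[Impagliazzo et~al.(2014)]{imr2014} R.~Impagliazzo, C.~Moore and A.~Russell. An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.}, 28, 2014.
\bibitem[Katsevich and Rigollet(2024)]{katsevich2024} A.~Katsevich and P.~Rigollet. On the approximation accuracy of Gaussian variational inference. \emph{Ann. Statist.}, 52, 2024.
\bibitem[Kim et~al.(2026)]{kim2026} K.~Kim, Q.~Fu, Y.-A.~Ma, J.~Gardner and T.~Campbell. Stochastic gradient variational inference with Price's gradient estimator from Bures--Wasserstein to parameter space. arXiv:2602.18718, 2026.
\bibitem[Lai and Chen(2026)]{lai2026} Z.~Lai and Y.~Chen. Affine invariant convergence of Fisher--Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.
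\bibitem[Lemar\'echal et~al.(2000)]{lemarechal2000} C.~Lemar\'echal, F.~Oustry and C.~Sagastiz\'abal. The $\mathcal U$-Lagrangian of a convex function. \emph{Trans. Amer. Math. Soc.}, 352, 2000.
\bibitem[LeMinh et~al.(2025)]{leminh2025} T.~LeMinh, J.~Arbel, T.~M\"ollenhoff, M.~E.~Khan and F.~Forbes. Natural variational annealing for multimodal optimization. arXiv:2501.04667, 2025.
\bibitem[Lewis(2002)]{lewis2002} A.~Lewis. Active sets, nonsmoothness, and sensitivity. \emph{SIAM J. Optim.}, 13, 2002.
\bibitem[Lewis and Overton(2013)]{lewis2013} A.~Lewis and M.~Overton. Nonsmooth optimization via quasi-Newton methods. \emph{Math. Program.}, 141, 2013.
\bibitem[Maratos(1978)]{maratos1978} N.~Maratos. \emph{Exact penalty function algorithms for finite dimensional and control optimization problems}. PhD thesis, University of London, 1978.
\bibitem[Opper and Archambeau(2009)]{opper2009} M.~Opper and C.~Archambeau. The variational Gaussian approximation revisited. \emph{Neural Comput.}, 21, 2009.
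\bibitem[Shapiro(2003)]{shapiro2003} A.~Shapiro. On a class of nonsmooth composite functions. \emph{Math. Oper. Res.}, 28, 2003.
\bibitem[Shir and Yehudayoff(2020)]{shir2020} O.~Shir and A.~Yehudayoff. On the covariance-Hessian relation in evolution strategies. \emph{Theoret. Comput. Sci.}, 801, 2020.
\bibitem[Tropp(2012)]{tropp2012} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Wierstra et~al.(2014)]{wierstra2014} D.~Wierstra, T.~Schaul, T.~Glasmachers, Y.~Sun, J.~Peters and J.~Schmidhuber. Natural evolution strategies. \emph{J. Mach. Learn. Res.}, 15, 2014.
\bibitem[Ye and Zhang(2019)]{ye2019} H.~Ye and T.~Zhang. Mirror natural evolution strategies. arXiv:1910.11490, 2019.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:kkt}}

\begin{proof}
The matrix $\BH$ is the integral of a positive density against $D^2f$. If $e^\top\BH e=0$ with $e\ne0$, then $f$ is affine on
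all lines parallel to $e$. This is impossible because $f$ tends to infinity.

As in \citet{challis2013}, use the variables $\mu$ and $S=\Sigma^{1/2}$. In them $J$ is convex, $-\log\det S$ is strictly convex,
and the constraint is convex. The sublevel sets are compact because $f(z)\ge c\norm z-C$. So a minimizer exists. Its $S$ is
unique by strict convexity, and its $\mu$ is then unique because $\BH\succ0$. By convexity, it is the only point that satisfies
the first-order condition.

Since $S\mapsto S^2$ is a diffeomorphism of the positive definite cone, this condition may be written in terms of $\Sigma$.
The heat equation gives $\nabla_\Sigma Q_\alpha=\frac{\alpha^2}2(\BH-\Sigma^{-1})$. The normal cone of $\cS$ at $\Sigma$ consists
of the matrices $N_+-N_-$, where $N_+,N_-\succeq0$ are supported on the eigenspaces of $\Sigma$ for $\tau^{-1}$ and $\zeta^{-1}$
respectively. The condition is therefore $\nabla_\mu J=0$ and $\BH=\Sigma^{-1}-N_++N_-$. The second equation says exactly that
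$\Sigma^{-1}$ is obtained by clipping the eigenvalues of $\BH$ to $[\tau,\zeta]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:floor} and Corollary~\ref{cor:rate}}

In this section $\alpha$ is small, $z=(x,y)\sim N(\Hu,\alpha^2\HSig)$, and $\BH$ is evaluated at $(\Hu,\HSig)$. All estimates
are uniform in $\zeta$. Note that $\alpha^2\le\delta\le C\alpha$ and $\alpha\le C\rho$.

We first record the growth of $f$. For some $p\ge2$ and all $z$,
\begin{equation}\label{eq:growth}
c\big(\min\{\norm x^2,\norm x\}+\norm y\big)\le f(z)\le C\big(\norm x^2+\norm y+\norm z^p\big).
\end{equation}
The upper bound follows from Taylor's formula and polynomial growth. For the lower bound, near the origin we have
$g(z)\ge c\norm x^2-C\norm y^2$. We also have $h(\psi(z))\ge c'\norm{\psi(z)}\ge c'(\norm y-C\norm z^2)$ for every small $c'>0$.
With $c'$ small enough, the sum is at least a multiple of $\norm x^2+\norm y$ on a small ball. Outside this ball, convexity gives
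$f(z)\ge c\norm z$.

Next we multiply $g$ and $\psi(z)-y$ by a cutoff function of small support that equals $1$ near the origin. They become
compactly supported $C^3$ maps on $\RR^d$, with $\norm{D_y\psi-I}\le1/2$ everywhere. The function $\tilde f=g+h\circ\psi$ is now
defined globally and equals $f$ near the origin. Almost everywhere,
\[
\nabla\tilde f=\nabla g+D\psi^\top s,\qquad s=s(z):=\nabla h(\psi(z))\in K.
\]

\begin{lemma}\label{lem:apriori}
We have $\Cov(z)\succeq c\delta^2I$, $\EE\norm y^2\le C\delta^2$, $\EE\norm z^2\le C\alpha^2$ and $\norm{\EE s}\le C\alpha$.
Replacing $f$ by $\tilde f$ changes $\nabla_\mu J$ and $\BH$ by $O(\alpha^r)$ for every $r$.
\end{lemma}

\begin{proof}
By Jensen's inequality and optimality in $\mu$, we have $f(\Hu)\le J(\Hu,\HSig)\le J(0,\HSig)\le C\alpha$. Hence $\Hu\to0$.
The subgradients of $f$ have polynomial growth, so $\EE\norm{\nabla f(z)}^2\le C$.

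By Lemma~\ref{lem:kkt}, an eigenbasis of $\BH$ diagonalizes $\HSig$. Let $a_i$ be the eigenvalues of $\BH$, and let $\sigma_i^2$
be the corresponding variances of $z$. Gaussian integration by parts in this basis gives
\begin{equation}\label{eq:stein}
\sigma_i^2a_i=\EE[\partial_if(z)(z_i-\Hu_i)]\le C\sigma_i.
\end{equation}
If $a_i\ge\tau$, then $\alpha^2\le\sigma_i^2a_i$, so $\sigma_i\ge c\alpha^2$. Otherwise $\sigma_i=\alpha/\sqrt\tau$. Together with
the floor, this gives $\sigma_i\ge c\delta$.

If $a_i\le\zeta$, then $\sigma_i^2a_i\le\alpha^2$. Otherwise $\sigma_i=\alpha/\sqrt\zeta$, and \eqref{eq:stein} gives
$\sigma_i^2a_i\le C\delta$. By convexity, $f(0)=0$ and $\EE\nabla f(z)=0$,
\[
f(\Hu)\le\EE f(z)\le\EE\dotprod{\nabla f(z),z}=\sum_i\sigma_i^2a_i\le C\delta.
\]
Now \eqref{eq:growth} gives $\EE\norm y\le C\delta$ and $\norm{\Hu}^2\le C\delta$. Since $y$ is Gaussian,
$\EE\norm y^2\le C\delta^2$. Also $\EE\norm z^2\le C\delta$.

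The event $f(z)\ne\tilde f(z)$ has probability at most $e^{-c/\alpha^2}$. Differentiating the density twice in $\mu$ produces
only factors that are polynomial in $z$ and $1/\alpha$. This proves the last claim of the lemma, and we omit these negligible
errors from now on.

The $y$-component of $\EE\nabla\tilde f(z)=0$ gives $\norm{\EE s}\le C\,\EE\norm z$. The $x$-component gives
\[
0=H\Hu_x+O(\EE\norm y+\EE\norm x^2)+D_x\psi(\Hu)^\top\EE s+O(\EE\norm{z-\Hu}).
\]
The third term is $O(\norm\Hu\,\EE\norm z)=O(\delta)$. Hence $\norm{\Hu_x}\le C(\delta+\alpha)\le C\alpha$. The bounds on
$\EE\norm z^2$ and $\EE s$ follow.
\end{proof}

Thus the Gaussian vector $(X,Y)=(x/\alpha,y/\delta)$ has bounded mean and covariance.

\begin{lemma}\label{lem:blocks}
There is a matrix $\Lambda=\Lambda(\alpha,\zeta)$ with $0\preceq\Lambda\preceq CI$, equal to zero if $\cM$ is flat, such that
\begin{equation}\label{eq:inverse}
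\BH^{-1}=\diag\big((H+\rho\Lambda)^{-1},0\big)+O(\alpha),\qquad (\BH^{-1})_{yy}=O(\delta).
\end{equation}
Every sequence of parameters with $\alpha\to0$ has a subsequence along which $\rho$ converges and $(X,Y)$ converges in law to a
nondegenerate Gaussian vector. Denote the limits by the same letters. Then $\EE\nabla h(Y+\rho q(X))=0$, and for all $e\in\RR^n$,
\begin{equation}\label{eq:Lambda}
e^\top\Lambda e\to\min_{\xi\in\RR^k}\EE\big[(Dq(X)e-\xi)^\top W(X)(Dq(X)e-\xi)\big],
\end{equation}
where $W(X)=\EE[D^2h(Y+\rho q(X))\mid X]\succ0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the singular part of the Hessian.}
The map $(x,y)\mapsto(x,\psi(x,y))$ is a diffeomorphism. Hence $\cH=D^2h(\psi(z))$ is a well-defined positive semidefinite
matrix-valued measure. Mollifying $h$ and passing to the limit gives
\[
D^2\tilde f=\nabla^2g+\sum_js_j\nabla^2\psi_j+D\psi^\top\cH\,D\psi,\qquad \cH=(D_ys)(D_y\psi)^{-1}.
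\]
Let $\chi$ be minus the $Y$-gradient of the log-density of $(X,Y)$. It is a centered Gaussian vector, and its covariance is
bounded because $\Cov(z)\succeq c\delta^2I$. The matrix $(D_y\psi)^{-1}$ equals $I+O(\norm z)$ and has bounded derivatives.
So for each fixed polynomial $\phi(X,Y)$, integration by parts in $y$ gives
\begin{equation}\label{eq:ibp}
\delta\,\EE[\phi\,\cH]=\EE\big[s\,(\phi\chi-\nabla_Y\phi)^\top\big]+O(\alpha)=O(1).
\end{equation}
Since $\cH\succeq0$, the bound $O(1)$ also holds for all weights dominated by a fixed polynomial.

\emph{Step 2: the blocks of $\BH$.}
Define the bounded matrices
\[
M_0=\delta\,\EE\cH,\qquad M_1=\delta\,\EE[\cH\,Dq(X)],\qquad M_2=\delta\,\EE[Dq(X)^\top\cH\,Dq(X)].
\]
By Lemma~\ref{lem:apriori}, $\EE[\nabla^2g+\sum_js_j\nabla^2\psi_j]=\nabla^2g(0)+O(\alpha)$. Taylor's formula gives
\[
D_x\psi=\alpha Dq(X)+\delta\,O(\norm Y+\norm X^2),\qquad D_y\psi=I+\alpha\,O(\norm X+\norm Y).
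\]
With Step 1, we obtain
\begin{equation}\label{eq:blocks}
\BH_{xx}=H+\rho M_2+O(\alpha),\qquad \BH_{yx}=\frac\alpha\delta M_1+O(1),\qquad
\BH_{yy}=\frac1\delta\big(M_0+O(\alpha)\big).
\end{equation}

\emph{Step 3: compactness.}
We have $\HSig^{-1}\preceq\BH+\tau I$, so $(\HSig^{-1})_{xx}$ is bounded by \eqref{eq:blocks}. This is the $X$-block of the
inverse covariance of $(X,Y)$. The $Y$-block is $\Cov(\chi)$, which is also bounded. Hence the laws of $(X,Y)$ lie in a compact
set of nondegenerate Gaussian laws. Pass to a subsequence along which these laws and $\rho$ converge.

By homogeneity, $s=\nabla h(\psi(z)/\delta)$. Since $\psi(z)=y+q(x)+O(\norm z\norm y+\norm x^3)$, we have
$\psi(z)/\delta\to Y+\rho q(X)$ pointwise in $(X,Y)$. The map $\nabla h$ is bounded, and it is continuous on its domain, which has
full measure. Dominated convergence in $\EE s=O(\alpha)$ gives $\EE\nabla h(Y+\rho q(X))=0$. Dominated convergence in
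\eqref{eq:ibp}, followed by the reverse integration by parts, gives
\[
\delta\,\EE[\phi(X)\cH]\to\EE[\phi(X)W(X)].
\]
Lemma~\ref{lem:kkt}, applied to $h$, shows that $W(X)\succ0$. So every limit point of $M_0$ is positive definite, and
$M_0\succeq cI$ for small $\alpha$.

\emph{Step 4: inversion.}
Set $\Lambda=M_2-M_1^\top M_0^{-1}M_1$. This matrix is bounded, and it vanishes if $q=0$. It satisfies
\[
e^\top\Lambda e=\min_\xi\delta\,\EE\big[(Dq(X)e-\xi)^\top\cH\,(Dq(X)e-\xi)\big]\ge0.
\]
Convergence of $M_0$, $M_1$ and $M_2$ gives \eqref{eq:Lambda}. By \eqref{eq:blocks},
\[
\BH_{yy}^{-1}=O(\delta),\qquad \BH_{yy}^{-1}\BH_{yx}=O(\alpha),\qquad
\BH_{xx}-\BH_{xy}\BH_{yy}^{-1}\BH_{yx}=H+\rho\Lambda+O(\alpha).
\]
The block inversion formula now gives \eqref{eq:inverse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
The projection $\Pi_\cS$ is nonexpansive. So Lemmas~\ref{lem:kkt} and~\ref{lem:blocks} give
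\[
\HSig=\Pi_\cS\big(\diag((H+\rho\Lambda)^{-1},0)\big)+O(\alpha).
\]
This proves (i).

For $\zeta_0$ large and $\zeta\ge\zeta_0$, we have $\tau I\preceq H\preceq H+\rho\Lambda\preceq\zeta I$. Then the $xx$-block of
$\Pi_\cS(H^\dagger)$ is $H^{-1}$, and
\begin{equation}\label{eq:xx}
\HSig_{xx}=(H+\rho\Lambda)^{-1}+O(\alpha).
\end{equation}
The right side of \eqref{eq:Lambda} vanishes only if $Dq(X)e=(X^\top B_je)_j$ is almost surely constant. Since $X$ is
nondegenerate, this means that $B_je=0$ for all $j$. So in the curved case no limit point of $\Lambda$ is zero, and
$\norm\Lambda\ge c$ for small $\alpha$. Then \eqref{eq:xx} gives $\norm{\HSig_{xx}-H^{-1}}\ge c\rho-C\alpha$. The ratio
$\alpha/\rho=\max\{\alpha,\zeta^{-1/2}\}$ is small when $\alpha_0$ is small and $\zeta_0$ is large. This proves (ii).

In (iii) we have $\delta=\alpha/\sqrt\zeta$, $\rho\to0$ and $\alpha=o(\rho)$. By \eqref{eq:xx}, $\Cov(X)\to H^{-1}$. The floor
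gives $\Cov(Y\mid X)\succeq I$. On the other hand $\HSig\preceq\zeta^{-1}I+\BH^{-1}$, so \eqref{eq:inverse} gives
\[
\Cov(Y)=\zeta\HSig_{yy}\preceq(1+C\zeta\delta)I=(1+C\rho)I.
\]
Hence, in every subsequential limit, $Y$ is independent of $X$ and has covariance $I$. Its mean is $m$, because
$\EE\nabla h(Y)=0$. So $W(X)$ is the constant matrix $W$ of the theorem, and the minimum in \eqref{eq:Lambda} is attained at
$\xi=\EE Dq(X)e$. Thus $\Lambda\to\sum_{i,j}W_{ij}B_iH^{-1}B_j$, and \eqref{eq:xx} proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The upper bound in (i) follows from Theorem~\ref{thm:floor}(i) and $\norm{\Pi_\cS(H^\dagger)-H^\dagger}\le\sqrt d/\zeta$. For the
lower bound, the error is at least $\zeta^{-1}$ because $\HSig_{yy}\succeq\zeta^{-1}I$. If $\zeta\ge\zeta_0$, it is also at least
$c\rho$ by Theorem~\ref{thm:floor}(ii). If $\zeta<\zeta_0$, then $\rho\le\zeta_0/\zeta$.

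In (ii) we have $\rho=O(\alpha)$, so $\BH^{-1}=H^\dagger+O(\alpha)$. Thus $k$ eigenvalues of $\BH^{-1}$ are $O(\alpha)$, and the
others lie strictly between $\zeta^{-1}$ and $\tau^{-1}$. The claim follows from $\HSig=\Pi_\cS(\BH^{-1})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nofloor}}

\begin{proof}
Lemma~\ref{lem:apriori} gives $\HSig\succeq c\alpha^2I$ for all $\zeta$. So for $C_1\ge1$ large, the floor is inactive,
$\delta=\alpha^2$ and $\rho=1$. The upper constraint is inactive by \eqref{eq:inverse}, because $\tau<\lambda_{\min}(H)$. Hence
$\HSig=\BH^{-1}$, and by Lemma~\ref{lem:kkt} the pair $(\Hu,\HSig)$ minimizes $Q_\alpha$ without constraints.

Equivalently, the law of $(X,Y)$ minimizes \eqref{eq:modelprob} with $f_0$ replaced by
$f_\alpha(x,y)=\alpha^{-2}f(\alpha x,\alpha^2y)$. The functions $f_\alpha$ converge pointwise to $f_0$, and by \eqref{eq:growth}
they are dominated by one polynomial. So every subsequential limit in Lemma~\ref{lem:blocks} minimizes \eqref{eq:modelprob}.
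By uniqueness, the whole family converges to that minimizer. This gives the limits of $\HSig$ and $\alpha^{-2}\HSig_{yy}$.

By \eqref{eq:inverse}, $\Sigma_\infty^{-1}=H+\lim\Lambda$. In the limit $X$ is centered, $W$ is even and $Dq$ is odd. So the
minimum in \eqref{eq:Lambda} is attained at $\xi=0$, which gives \eqref{eq:bias}. Since $W(X)\succ0$, we have
$e^\top\Lambda_\infty e=0$ if and only if $B_je=0$ for all $j$.

Finally, under $\pi_\alpha$ the vector $(x/\alpha,y/\alpha^2)$ has density proportional to $e^{-f_\alpha}$. By \eqref{eq:growth},
$f_\alpha(x,y)\ge c(\norm x+\norm y-1)$ for $\alpha\le1$. So this density and all its moments converge to those of the density
proportional to $e^{-f_0}$. The integral $\int e^{-h(y+q(x))}\,dy$ does not depend on $x$. Hence the first component of the
limit is $N(0,H^{-1})$, while $y/\alpha\to0$ in mean square.
\end{proof}

\section{Proof of Theorem~\ref{thm:size} and Proposition~\ref{prop:sharp}}

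Separate linear changes of $x$ and $y$ preserve the form \eqref{eq:model}, the numbers $\beta$ and $N$, and the eigenvalues of
$H\Sigma_\infty$. So we may assume that $\Sigma_\infty=I$ and $\Gamma=I$. Write $X=u$ and $Y=m_\infty+w$, with $u,w$ independent
standard Gaussian vectors, and set
\[
s=\nabla h(Y+q(u)),\qquad A=H+B_s.
\]
Then $\nabla f_0=(Au,s)$ and $f_0=\frac12u^\top Au+\dotprod{s,Y}$ almost surely. By Lemma~\ref{lem:kkt} and integration by parts,
$\EE\nabla f_0=0$ and $\EE[\nabla f_0\,(u,w)^\top]=I_d$. In particular,
\begin{equation}\label{eq:opt}
\EE s=0,\qquad \EE[Auu^\top]=I,\qquad \EE[sw^\top]=I,\qquad \EE f_0=\frac n2+k.
\end{equation}
Theorem~\ref{thm:nofloor} gives $H\preceq I$. Since $W(u)=\EE_w[sw^\top]$ and $Dq(u)^\top s=B_su$, it also gives
\begin{equation}\label{eq:Lam}
\Lambda_\infty=I-H=\EE[B_suu^\top B_w]=\EE[Auu^\top B_w].
\end{equation}

Convexity restricts the curvature in two ways. The second bound below does not depend on $k$ or $\beta$.

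\begin{lemma}\label{lem:curv}
We have $-H\preceq B_s\preceq\beta H$ for all $s\in K$. Moreover $\sum_jB_j^2\preceq2H$.
\end{lemma}

\begin{proof}
The function $f_0$ equals $\frac12x^\top Hx$ at both points $(\pm x,-q(x))$, and it equals $h(-q(x))$ at their midpoint. By
convexity, $-x^\top B_sx\le x^\top Hx$ for all $s\in K$. Applying this to $-s/\beta\in K$ gives $B_s\preceq\beta H$.

For $a\in\RR^n$, consider the affine map
\[
(x,y)\mapsto\big(x+a,\ y-Dq(a)x-q(a)\big),\qquad\text{with linear part}\quad
L=\begin{pmatrix}I&0\\-Dq(a)&I\end{pmatrix}.
\]
It preserves $y+q(x)$. So applying it to $(X,Y)$ increases $\EE f_0$ by exactly $\frac12a^\top Ha$. The image has the same law as
a translate of $S(u,w)$, where $S=(LL^\top)^{1/2}$. By the gradient inequality for $f_0$ and $\EE\nabla f_0=0$, the increase is at least
\[
\EE\dotprod{\nabla f_0,(S-I)(u,w)}=\tr S-d.
\]
Let $r_i$ be the singular values of $Dq(a)$. In singular bases, $L$ splits into an identity block and the blocks
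$\left(\begin{smallmatrix}1&0\\-r_i&1\end{smallmatrix}\right)$. The two singular values of such a block sum to $(4+r_i^2)^{1/2}$.
Therefore
\[
\tfrac12a^\top Ha\ge\sum_i\big((4+r_i^2)^{1/2}-2\big)=\tfrac14\sum_j\norm{B_ja}^2+O(\norm a^4).
\]
Letting $a\to0$ along each ray proves the claim.
\end{proof}

The next lemma is a matrix form of the level-one inequality. We adapt the entropy proof of the scalar case \citep{imr2014}, using
two known facts about symmetric matrices. Klein's inequality states that $\tr(MZ)\le\tr(M\log M-M+e^Z)$ for $M\succeq0$. A
consequence of Lieb's concavity theorem \citep[Corollary~3.3]{tropp2012} states that
$\EE\tr\exp(F+G)\le\tr\exp(F+\log\EE e^G)$ for fixed $F$ and random $G$.

\begin{lemma}\label{lem:level}
Let $M(w)\succeq0$ be an $n\times n$ matrix function of $w\sim N(0,I_k)$, with $\EE M=I$ and $\EE\tr M^2\le\kappa n$. Then the
matrices $T_j=\EE[w_jM]$ satisfy $\sum_j\norm{T_j}^2\le2n\log\kappa$.
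\end{lemma}

\begin{proof}
Let $Z=\sum_j(w_jT_j-\frac12T_j^2)$. We have $\log\EE e^{w_jT_j}=\frac12T_j^2$. Applying the second fact to $w_1,\dots,w_k$ in turn
gives $\EE\tr e^Z\le n$. Klein's inequality then gives
\[
\frac12\sum_j\norm{T_j}^2=\EE\tr(MZ)\le\EE\tr(M\log M)\le n\log\frac{\EE\tr M^2}{n}.
\]
The last step is Jensen's inequality, with each eigenvalue $\lambda$ of $M$ given weight $\lambda/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{Proof of \eqref{eq:avg}.}
By Lemma~\ref{lem:curv}, $0\preceq A\preceq(1+\beta)H$. Hence $A^2\preceq AH^{-1}A\preceq(1+\beta)A$. Bessel's inequality and
\eqref{eq:opt} give $\EE[Au(Au)^\top]\succeq I$. Therefore
\[
\tr H^{-1}\le\EE[u^\top AH^{-1}Au]\le(1+\beta)\,\EE[u^\top Au]=(1+\beta)n.
\]

For the logarithmic bound, let $M(w)=\EE_u[Auu^\top]$. For almost every $w$, this is the Gaussian average of the Hessian of the
convex function $f_0(\cdot,m_\infty+w)$. So it is symmetric and positive semidefinite. We have $\EE M=I$, and Bessel's inequality
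gives $\EE\tr M^2\le\EE\norm{Au}^2\le(1+\beta)n$. Thus Lemma~\ref{lem:level} applies with $\kappa=1+\beta$.

By \eqref{eq:Lam}, $I-H=\sum_jT_jB_j$. By Lemma~\ref{lem:curv}, the matrix obtained by stacking the blocks $B_jH^{-1/2}$
vertically has operator norm at most $\sqrt2$. Hence
\[
\tr H^{-1}-2n+\tr H=\norm{(I-H)H^{-1/2}}^2\le2\sum_j\norm{T_j}^2\le4n\log(1+\beta).
\]

\emph{Proof of \eqref{eq:worst}.}
Fix $e\in\RR^n$ and put $v=\sum_j\norm{B_je}^2\le2e^\top He$. By \eqref{eq:Lam},
\[
e^\top\Lambda_\infty e=\EE\big[\dotprod{B_se,u}\dotprod{B_we,u}\big].
\]
The second factor has mean square $v$. For the first factor, $\norm{B_se}^2\le e^\top B_sH^{-1}B_se\le\beta^2e^\top He$. Also $B_se$
lies in the span of the $B_je$, a fixed subspace of dimension at most $\min\{n,k\}$. So the first factor has mean square at most
$\beta^2\min\{n,k\}\,e^\top He$. The Cauchy--Schwarz inequality gives \eqref{eq:worst}.

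\emph{Proof of \eqref{eq:poly}.}
If $K$ is a polytope, $\nabla h$ is piecewise constant, and its jumps are edges of $K$. Hence
\[
W(u)=\sum_\nu\omega_\nu(u)\,\nu\nu^\top,\qquad\omega_\nu\ge0,
\]
where $\nu$ runs over $N$ unit edge directions. We first bound the weights. For $s'\in K$ we have
$|\dotprod{s',y}|\le\beta h(y)$ for all $y$. So \eqref{eq:opt} gives
\[
\sqrt{2/\pi}\,\norm{s'}\le\EE|\dotprod{s',Y+q(u)}|\le\beta\,\EE f_0\le\beta d.
\]
It follows that $\omega_\nu(u)\le\nu^\top W(u)\nu=\EE_w[\dotprod{s,\nu}\dotprod{w,\nu}]\le\beta d$.

The vector $b=Dq(u)e$ is centered Gaussian with $\EE\norm b^2=v$. Put $v_\nu=\EE\dotprod{\nu,b}^2\le v$. Since $\EE W(u)=I$, we
have $\sum_\nu v_\nu\,\EE\omega_\nu=v$. A standard normal variable $G$ satisfies $\EE(G^2-t)_+\le2e^{-t/2}$ for $t\ge0$. So by
\eqref{eq:bias},
\[
e^\top\Lambda_\infty e=\sum_\nu\EE\big[\omega_\nu\dotprod{\nu,b}^2\big]
\le\sum_\nu v_\nu\big(t\,\EE\omega_\nu+2\beta d\exp(-t/2)\big)\le v\big(t+2N\beta d\exp(-t/2)\big).
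\]
Take $t=2\log(N\beta d)$ and use $v\le2e^\top He$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The function has the required form with $g=\frac12\norm x^2$, $\psi_i=y_i-\frac12x_i^2$ and $K=[-\beta,1]^n$. It equals its own
model $f_0$. By Lemma~\ref{lem:kkt}, the optimal Gaussian law is the product of the optimal laws for the summands. So let $n=1$.

The identities $\EE s=0$ and $\EE f_0=3/2$ in \eqref{eq:opt} do not depend on the linear change of variables. The first gives
$\PP(Y<X^2/2)=1/(1+\beta)$. The second gives $\EE Y\le3/2$, because $f_0\ge y$. By independence,
\[
\frac1{1+\beta}\ge\PP(Y\le\EE Y)\,\PP(X^2>3)=\PP\big(N(0,1)>\sqrt{3/\Sigma_\infty}\big).
\]
Hence $3/\Sigma_\infty\ge R^2$. The Gaussian tail estimate gives $R^2\sim2\log\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
In this proof, constants may depend on $\alpha$ and $\zeta$. Write $\theta=(\mu,P)$ with $P=\Sigma^{-1}$, and let $\Pi$ be the
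projection onto $\RR^d\times\cS'$. By Gaussian integration by parts, \eqref{eq:mines} has the form
\[
\theta_{t+1}=\Pi\big(\theta_t+\eta_t(b(\theta_t)+\xi_t)\big),\qquad b(\theta)=(-\Sigma\nabla_\mu J,\ \BH-P).
\]
With $\EE_t$ denoting expectation given the past, $\EE_t\xi_t=0$ and $\EE_t\norm{b(\theta_t)+\xi_t}^2\le C(1+\norm{\mu_t}^2)$.
Let $F(\theta)=Q_\alpha(\mu,\Sigma)-Q_\alpha(\Hu,\HSig)$. Both $b$ and $F$ are smooth.

\emph{Step 1: the iterates are bounded.}
The difference $\nabla_\mu J-\nabla f_1(\mu)$ is uniformly bounded. So there is a number $a$ such that
$\dotprod{\nabla f_1(\mu),\Sigma\nabla_\mu J}\ge0$ whenever $f_1(\mu)\ge a$. Let $\varphi$ be smooth and nondecreasing, with
$\varphi=0$ on $(-\infty,a]$ and $\varphi'=1$ on $[a+1,\infty)$. The function $V=1+\varphi\circ f_1$ has a Lipschitz gradient, and
$1+\norm\mu^2\le CV(\mu)$. Hence $\EE_tV(\mu_{t+1})\le(1+C\eta_t^2)V(\mu_t)$. By supermartingale convergence, the iterates are
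almost surely bounded. It therefore suffices to prove convergence on the event that they stay in a fixed sublevel set
$\mathcal K$ of $F$. This set is compact.

\emph{Step 2: a noiseless step decreases $F$.}
For $\theta\in\mathcal K$, let $\theta'=\Pi(\theta+\eta b(\theta))$ and $G=\BH-P$. Then $\eta G=P'-P+Z$, where $Z$ is in the normal
cone of $\cS'$ at $P'$. The description of normal cones in the proof of Lemma~\ref{lem:kkt} shows that $\Sigma'Z\Sigma'$ lies in
the same cone. Hence $\dotprod{\Sigma'Z\Sigma',P'-P}\ge0$, and
\[
\eta\dotprod{\Sigma'G\Sigma',P'-P}\ge\zeta^{-2}\norm{P'-P}^2.
\]
Now $\nabla_PF=-\frac{\alpha^2}2\Sigma G\Sigma$ and $\norm{\Sigma'-\Sigma}\le C\norm{P'-P}$. Also
$\eta\dotprod{\nabla_\mu F,\mu'-\mu}\le-\tau\norm{\mu'-\mu}^2$. So for all small $\eta$, Taylor's formula gives
\begin{equation}\label{eq:descent}
F(\theta')\le F(\theta)-\frac c\eta\norm{\theta'-\theta}^2\le F(\theta)-c\,\eta\,r(\theta)^2,\qquad
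r(\theta)=\norm{\Pi(\theta+b(\theta))-\theta}.
\end{equation}
The second inequality holds because $\norm{\Pi(\theta+\eta b)-\theta}/\eta$ is nonincreasing in $\eta$ for a projection onto a convex
set containing $\theta$ \citep{gafni1984}. The function $r$ is continuous, and by Lemma~\ref{lem:kkt} it vanishes only at the minimizer.

\emph{Step 3: the noise is negligible.}
Split the large indices into consecutive blocks, on each of which the step sizes sum to a number in $[1,2]$. On each block, run the
noiseless iteration $\theta'_t$ from the first iterate of the block. It stays in $\mathcal K$ by \eqref{eq:descent}. Let
$e_t=\norm{\theta_t-\theta_t'}^2$, stopped when $\theta_t$ first leaves $\mathcal K$. Since $\Pi$ is nonexpansive and $b$ is
Lipschitz on $\mathcal K$,
\[
\EE_te_{t+1}\le(1+C\eta_t)e_t+C\eta_t^2.
\]
The maximal inequality for nonnegative supermartingales gives
\[
\PP\big(\max\nolimits_{\rm block}e_t>\varepsilon\big)\le C\varepsilon^{-1}\sum\nolimits_{\rm block}\eta_t^2.
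\]
These bounds are summable over the blocks. By the Borel--Cantelli lemma, $e_t\to0$ almost surely.

Let $F_j$ be the value of $F(\theta_t)$ at the start of block $j$. For every $\varepsilon>0$, the function $r$ is bounded away from
zero on $\mathcal K\cap\{F\ge\varepsilon\}$. So \eqref{eq:descent} gives $F_{j+1}\le\max\{\varepsilon,F_j-c_\varepsilon\}+o(1)$ with
$c_\varepsilon>0$. Hence $F_j\to0$. Within block $j$ we have $F(\theta_t)\le F_j+o(1)$, so $F(\theta_t)\to0$. The minimizer is unique
and $\mathcal K$ is compact, so $\theta_t$ converges to the minimizer.
\end{proof}

\end{document}
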